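\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}

\begin{document}

\title{A sharp waiting time for the comparison of Neumann boundary optimal controls of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat flux on an open portion of the boundary of a bounded Lipschitz domain is chosen to minimize a quadratic tracking cost with control weight $M$ and horizon $T$. The rest of the boundary has positive measure and carries a Dirichlet condition, or a Robin condition with coefficient $\alpha\geq\alpha_0>0$. We ask whether the optimal flux increases with the initial temperature and with time-independent sources and boundary temperatures. We prove that, as $M\to\infty$, this comparison principle holds for all $T\geq(\kappa+o(1))/\log M$ and fails for all $T\leq(\kappa-o(1))/\log M$, uniformly in $\alpha$. The constant $\kappa$ is given explicitly by the geodesic distance of the domain. With respect to the target, or to a time-dependent source, comparison fails for every $M$ and $T$. For the stationary problems, it holds with respect to all the data exactly when $M$ is at least a threshold, which is bounded uniformly in $\alpha$.
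\end{abstract}

\textbf{keywords:} Boundary optimal control, Comparison principle, Mixed boundary conditions, Heat kernel, Waiting time.

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be a bounded connected Lipschitz domain. Its boundary $\Gamma$ is divided into a nonempty relatively open part $\Gamma_2$ and the part $\Gamma_1=\Gamma\setminus\Gamma_2$, which we assume to have positive surface measure. As in Bollo, Gariboldi and Tarzia \cite{BGT}, we call $S_\alpha$ the following problem on a time interval $(0,T)$:
\begin{equation}\label{S}
\frac{\partial u}{\partial t}-\Delta u=g\ \text{ in }\Omega,\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\quad u(0)=v.
\end{equation}
The value $\alpha=\infty$ stands for the problem $S$, in which $u=b$ on $\Gamma_1$. The stationary versions are called $P_\alpha$ and $P$. A positive flux $q$ removes heat from the body.

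We use the spaces
\[
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{w\in V:w|_{\Gamma_1}=0\},
\]
and $\mathcal H=L^2(0,T;H)$, $\mathcal Q=L^2(0,T;Q)$. The data are $v\in H$, $g\in\mathcal H$ and $b\in H^{1/2}(\Gamma_1)$, the space of traces of $V$ on $\Gamma_1$. Let $A$ be the self-adjoint operator in $H$ defined by the form
\[
a_\alpha(u,w)=\int_\Omega\nabla u\cdot\nabla w\,dx+\alpha\int_{\Gamma_1}uw\,d\gamma
\]
on $V$ if $\alpha<\infty$, and by the first integral on $V_0$ if $\alpha=\infty$. Put $E(t)=e^{-tA}$, let $Bq$ be the measure $q\,d\gamma$ on $\Gamma_2$, and let $u_b$ be the stationary solution for $g=q=0$. The variational solution of (\ref{S}) is $u_q=u_0-Dq$, where
\begin{equation}\label{duhamel}
\begin{split}
u_0(t)&=E(t)v+\int_0^tE(t-r)g(r)\,dr+(I-E(t))u_b,\\
(Dq)(t)&=\int_0^tE(t-r)Bq(r)\,dr.
\end{split}
\end{equation}
Given $z_d\in\mathcal H$ and $M>0$, the optimal control $\overline q$ is the unique minimizer in $\mathcal Q$ of
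\[
J(q)=\frac12\|u_q-z_d\|^2_{\mathcal H}+\frac M2\|q\|^2_{\mathcal Q}.
\]

Existence, optimality conditions and the limit $\alpha\to\infty$ for this problem are treated in \cite{BGT}, after the elliptic case \cite{GT} and the distributed case \cite{MT}. Section 5 of \cite{BGT} contains two further results. The states depend monotonically on the data, and the best multiple of a fixed flux $q_0\neq0$ is explicit. In our notation it equals
\[
\frac{(Dq_0,u_0-z_d)_{\mathcal H}}{M\|q_0\|_{\mathcal Q}^2+\|Dq_0\|_{\mathcal H}^2}\,q_0 .
\]
If $q_0\geq0$, these results together show that the restricted optimal flux increases with $v$, $g$ and $b$, for every $M$ and $T$. We ask whether the same is true of $\overline q$. Does the optimal controller take more heat out of a hotter body, at each point of $\Gamma_2$ and at each time? The precise property is the following.

\begin{quote}
\textbf{(CP)} If two sets of data have the same target, $v_1\leq v_2$, $b_1\leq b_2$, and $g_2-g_1$ is nonnegative and independent of time, then $\overline q_1\leq\overline q_2$ a.e.\ on $(0,T)\times\Gamma_2$.
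\end{quote}

The answer depends on the horizon and on the geometry. Let $d$ be the geodesic distance in $\Omega$, extended by continuity to $\overline\Omega$, and define
\begin{equation}\label{kappa}
\Phi(x,\xi,\eta)=\frac{d(x,\xi)^2}{4}-\frac{d(\xi,\eta)^2}{4}-\frac{d(x,\eta)^2}{8},\qquad
\kappa=\max_{x\in\overline\Omega,\ \xi,\eta\in\overline\Gamma_2}\Phi(x,\xi,\eta).
\end{equation}
The choice $\eta=\xi$ shows that $\kappa>0$. Fix $\alpha_0>0$ and $\e\in(0,\kappa)$. Our main result (Corollary \ref{main}) states that, for all sufficiently large $M$ and all $\alpha\in[\alpha_0,\infty]$,
\[
\text{(CP) holds if }\ T\geq\frac{\kappa+\e}{\log M},\qquad
\text{(CP) fails if }\ T\leq\frac{\kappa-\e}{\log M}.
\]
Thus comparison is lost on short horizons, although the control has little effect there.

Formula (\ref{kappa}) has a simple interpretation. Heat placed at $x$ provokes at $\eta$, near time $0$, a flux of size $M^{-1}e^{-d(x,\eta)^2/8T}$, because the information travels forward to time $T$ and then back. The resulting cooling reaches $\xi$ at time $T$ with the additional factor $e^{-d(\xi,\eta)^2/4T}$. The heat itself arrives there with size $e^{-d(x,\xi)^2/4T}$. If the cooling prevails, the controller has to heat.

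The optimality system is noncooperative, and the closest earlier work concerns systems of that kind. Mitidieri and Sweers \cite{MS} showed that noncooperative elliptic systems retain a positivity property when the coupling is small. We take from them the use of a Neumann series with pointwise bounds on iterated kernels. Sweers \cite{Sw} recalls that there is no such property for noncooperative systems of forward parabolic equations, and studies a mixed parabolic--elliptic case. Our system is forward--backward and is coupled through the boundary. Positivity in finite-dimensional linear-quadratic problems is studied in \cite{BW}. A different waiting time, caused by imposed sign constraints in a controllability problem, was found in \cite{LTZ}. We know of no earlier result on (CP).

The remaining sections are organized in this way. Section 2 gives heat kernel estimates that are uniform in $\alpha$. In Section 3 we prove (CP) for large $M$, with a bound that does not deteriorate as $T\to\infty$. In Section 4 we obtain the constant $\kappa$. Section 5 shows that (CP) never extends to the target or to time-dependent sources. Section 6 treats the problems $P$ and $P_\alpha$.

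\section{Heat Kernel Estimates for the Systems $\mathbf S$ and $\mathbf{S_\alpha}$}

From now on $\alpha\in[\alpha_0,\infty]$. The positive constants $c,C,N$ depend only on $\Omega$, $\Gamma_2$ and $\alpha_0$, and may change from line to line. The constants $c_\e,C_\e$ may also depend on $\e$.

Let $\lambda$ be the first eigenvalue of $A$ and $\f>0$ its eigenfunction, with $\|\f\|_H=1$. Since $\lambda$ increases with $\alpha$, we have $c\leq\lambda\leq C$ and $\|\f\|_V\leq C$. Let $k_t>0$ be the kernel of $E(t)$, and put
\[
h_t(x,y)=\frac{k_t(x,y)}{\f(x)\f(y)},\qquad dm=\f^2dx,\qquad \delta(x)=\operatorname{dist}(x,\Gamma).
\]
The kernels $h_t$ form a semigroup with respect to $m$, and $\int h_t(x,\cdot)\,dm=e^{-\lambda t}$.

We need two properties of Lipschitz domains. The first is the pair of standard trace estimates (see \cite[Section 1.5]{Gr})
\begin{equation}\label{trace}
\int_{\{\delta<r\}}w^2dx\leq Cr\|w\|_V^2,\qquad \|w\|_Q^2\leq C\|w\|_H\|w\|_V\qquad(w\in V).
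\end{equation}
The second is that any $x,y\in\Omega$ are joined by a polygonal path in $\Omega$ with
\begin{equation}\label{path}
\text{length }\ell\leq d(x,y)+\e,\qquad L:=\int\frac{ds}{\delta}\leq C_\e+C|\log\delta(x)|+C|\log\delta(y)|.
\end{equation}
To construct it, move each point a distance $c\e$ along the axis of an interior cone. After a distance $s$ from $x$ we have $\delta\geq c(\delta(x)+s)$. The new points lie in a compact set that depends only on $\e$, and we join them through a finite net and finitely many almost minimizing paths.

We also use three published results.
\begin{itemize}
\item[(a)] \cite[Theorem 1.2]{LY}. If $w>0$ solves the heat equation in $\Omega$ for $t>0$, and $\beta>1$, then
$|\nabla\log w|^2-\beta\,\partial_t\log w\leq C(n,\beta)(\delta^{-2}+t^{-1})$.
\item[(b)] \cite[Theorem 4.1]{CS}. Let a self-adjoint contraction semigroup on a metric measure space have a continuous kernel bounded by $C_0t^{-N}$ for all $t>0$. Suppose that its norm from $L^2(U)$ to $L^2(U')$ is at most $e^{-d(U,U')^2/4t}$ for all open sets $U,U'$. Then the kernel is bounded by $eC_0t^{-N}(1+d^2/4t)^Ne^{-d^2/4t}$.
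\item[(c)] \cite[Theorem 4.5]{AEG}. If $\alpha<\infty$, then $\f$ is continuous and strictly positive on $\overline\Omega$.
\end{itemize}

The next lemma combines intrinsic ultracontractivity \cite{DS} with Varadhan's formula \cite{Va}. Estimates of this type are classical. We give a proof because we need them up to the boundary and uniformly in $\alpha$. We write $\Gamma_\e(\xi)=\{\eta\in\Gamma_2:d(\xi,\eta)<\e\}$.

\begin{lem}\label{kernel}
\begin{enumerate}
\item[i)] We have $\f\geq c\delta^N$ in $\Omega$, $\f>0$ a.e.\ on $\Gamma_2$, and $\int_{\Gamma_\e(\xi)}\f^2d\gamma\geq c_\e$ for all $\xi\in\overline\Gamma_2$.
\item[ii)] $h_t\leq C\min(t,1)^{-N}e^{-\lambda t}$ for all $t>0$.
\item[iii)] For $\e>0$, $0<t\leq1$ and $x,y\in\Omega$,
\[
c_\e\exp\Big(-\frac{d(x,y)^2/4+\e}{t}\Big)\leq h_t(x,y)\leq C_\e\exp\Big(-\frac{d(x,y)^2/4-\e}{t}\Big).
\]
In particular, by the semigroup property, $h_t\geq e^{-C/t}$ for $0<t\leq2$.
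\end{enumerate}
\end{lem}

\begin{proof}
i) Applying (a) to $e^{-\lambda t}\f$ and letting $t\to\infty$, we get $|\nabla\log\f|\leq C/\delta$. By (\ref{trace}), there is a point at which $\delta\geq c$ and $\f\geq c$. Then (\ref{path}) gives $\f\geq c\delta^N$.

Let $\chi\in C_c^\infty(\mathbb R^n)$ vanish near $\Gamma_1$, and let $0<s<1$. Testing $A\f=\lambda\f$ with $\chi^2/(\f+s)$ gives $\|\chi\nabla\log(\f+s)\|_H\leq2\|\nabla\chi\|_H$. The lower bound on $\f$ gives $\|\log(\f+s)\|_H\leq C$. By the trace theorem and Fatou's lemma, $\|\chi\log\f\|_Q$ is bounded independently of $\alpha$. Hence $\f>0$ a.e.\ on $\Gamma_2$. The last assertion follows from Jensen's inequality and a finite covering of $\overline\Gamma_2$.

ii) Let $w\in V$. On $\{\delta\geq2r\}$, let $w_r$ be the mean of $w$ over balls of radius $r$. In $L^2$ of this set we have $\|w-w_r\|\leq r\|\nabla w\|_H$ and, by i), $\|w_r\|^2\leq Cr^{-n-2N}(|w|,\f)_H^2$. We use (\ref{trace}) on the complement and enlarge $N$. This gives
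\[
\|w\|_H^2\leq s\|\nabla w\|_H^2+C_1s^{-N}(|w|,\f)_H^2\qquad(0<s\leq1).
\]
Let $v\geq0$ with $(v,\f)_H=1$. Then $(E(t)v,\f)_H\leq1$, and $p(t)=\|E(t)v\|_H^2$ is nonincreasing. While $p\geq2C_1$, the choice $s=(2C_1/p)^{1/N}$ yields $p'\leq-cp^{1+1/N}$. Thus $p(t)\leq Ct^{-N}$ for $t\leq1$. By the Cauchy--Schwarz inequality, $(E(t)v,w)_H\leq Ct^{-N}(v,\f)_H(w,\f)_H$ for $v,w\geq0$ and $t\leq1$. The semigroup property covers $t>1$.

iii) If $\psi$ is bounded and $|\nabla\psi|\leq\rho$, then $a_\alpha(w,e^{2\psi}w)\geq-\rho^2\|e^\psi w\|_H^2$. Hence $\|e^\psi E(t)v\|_H\leq e^{\rho^2t}\|e^\psi v\|_H$. With $\psi=\rho\,d(\cdot,U)$ and $\rho=d(U,U')/2t$, this is the $L^2$ hypothesis of (b). The upper bound follows by applying (b) to $e^{-t}h_t$ on $(\Omega,d,m)$.

For the lower bound, let $\e<1/4$, $s=\e t$ and $\tau=t-2s$, and put
\[
U(x)=\{x'\in\Omega:d(x,x')\leq\e,\ \delta(x')\geq s^{N+1}\}.
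\]
By the upper bound, ii) and (\ref{trace}), the measure $h_s(x,\cdot)\,dm$ gives mass at most $C_\e e^{-\e^2/8s}+Cs$ to the complement of $U(x)$. So it gives mass at least $1/2$ to $U(x)$ when $t\leq t_\e$, and
\[
h_t(x,y)\geq\tfrac14\inf\{h_\tau(x',y'):x'\in U(x),\ y'\in U(y)\}.
\]
Join $x'$ to $y'$ by a path (\ref{path}), so that $\ell\leq d(x,y)+3\e$ and $L\leq C_\e+C|\log t|$. Let $\beta=1+\e$. Travel along the path with speed $\max(\beta\ell/\tau,1/\delta)$, arriving at time $\tau$. The departure time $\tau_0$ is at least $(1-1/\beta)\tau$. The time integral of the squared speed is at most $\beta\ell^2/\tau+L$, and that of $\delta^{-2}$ is at most $L$. Integration of (a) along the path gives
\[
k_\tau(x',y')\geq k_{\tau_0}(x',x')\exp\Big(-\frac{\beta^2\ell^2}{4\tau}-C_\e(L+1)\Big).
\]
By the eigenfunction expansion and the bound on $\nabla\log\f$,
\[
k_{\tau_0}(x',x')\geq e^{-\lambda}\f(x')^2\geq ce^{-CL}\f(x')\f(y').
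\]
Therefore $h_t(x,y)\geq c_\e t^{C_\e}\exp(-(d(x,y)^2/4+C\e)/t)$ for $t\leq t_\e$. The semigroup property covers $t_\e\leq t\leq1$, and we conclude by renaming $\e$.
\end{proof}

These bounds extend to $\Gamma_2$. Let $(\lambda_j,\f_j)$ be the eigenpairs of $A$. From ii) and $e^{-\lambda_jt}\f_j(x)^2\leq k_t(x,x)$ we get
\begin{equation}\label{eig}
|\f_j|\leq C(1+\lambda_j)^{N/2}\f .
\end{equation}
At almost every $\xi\in\Gamma_2$ we have $\f(\xi)>0$, and the trace of each $\f_j$ is the limit of its means over $\Omega\cap\{|x-\xi|<r\}$. Let $\Omega^*$ consist of $\Omega$ and these points. By (\ref{eig}), the series $k_t(x,y)=\sum e^{-\lambda_jt}\f_j(x)\f_j(y)$ converges on $\Omega^*\times\Omega^*$ and is the limit of its means. Hence ii) and iii) hold on $\Omega^*\times\Omega^*$.

From now on we identify $E(t)$, $A^{-1}=\int_0^\infty E(t)\,dt$ and their products with their nonnegative kernels on $\Omega^*\times\Omega^*$. A factor $B$ means integration over $\Gamma_2$, and inequalities between operators are pointwise inequalities between kernels.

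The next estimate bounds the effect of one contact with $\Gamma_2$. It is a condition of the kind used for Schr\"odinger perturbations in \cite{BHJ}. We prove it by a variant of Nash's entropy argument \cite{Na}.

\begin{lem}\label{contact}
For all $\tau>0$,
\[
\int_0^\tau E(\tau-s)BE(s)\,ds\leq C(1+\tau)E(\tau).
\]
\end{lem}

\begin{proof}
By taking means and using Fatou's lemma, it suffices to prove that
\begin{equation}\label{weak}
\int_0^\tau(E(s)v,E(\tau-s)w)_Q\,ds\leq C(1+\tau)(E(\tau)v,w)_H
\end{equation}
for $v,w\geq0$ in $H$. We may assume $\tau\leq1$. Indeed, for larger $\tau$ we split $(0,\tau)$ into $\lceil\tau\rceil$ equal intervals $(s_1,s_2)$ and apply that case to $E(s_1)v$ and $E(\tau-s_2)w$. We may also assume $\alpha<\infty$, because the Robin semigroups dominate the semigroup for $\alpha=\infty$ \cite{Ou} and converge strongly to it, by monotone convergence of the forms.

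Normalize $(v,\f)_H=(w,\f)_H=1$, and put
\[
f(s)=e^{\lambda s}\frac{E(s)v}{\f},\qquad f^*(s)=e^{\lambda(\tau-s)}\frac{E(\tau-s)w}{\f}.
\]
The number $Z=\int ff^*dm=e^{\lambda\tau}(E(\tau)v,w)_H$ does not depend on $s$. Lemma \ref{kernel} gives $e^{-C/s}\leq f(s)\leq Cs^{-N}$. By (c) and (\ref{eig}), $f$ and $f^*$ take values in $V\cap L^\infty$ and are of class $C^1$ from $(0,\tau)$ into $L^\infty$. For $\chi_1,\chi_2\in V\cap L^\infty$, testing $A\f=\lambda\f$ with $\f\chi_1\chi_2$ gives
\begin{equation}\label{ground}
a_\alpha(\f\chi_1,\f\chi_2)=\int\nabla\chi_1\cdot\nabla\chi_2\,dm+\lambda\int\chi_1\chi_2\,dm .
\end{equation}
Thus $\int\chi\,\partial_sf\,dm=-\int\nabla f\cdot\nabla\chi\,dm$, and $f^*$ satisfies the same equation with the opposite sign. We test these equations with $f^*(1+\log f)$ and $f\log f$, respectively, and obtain
\[
\frac{d}{ds}\int f^*f\log f\,dm=-I(s),\qquad I=\int\frac{f^*}{f}|\nabla f|^2dm .
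\]
The entropy on the left lies between $-CZ/s$ and $Z\log(Cs^{-N})$. Hence $\int_{2^{-j}\tau}^\tau I\,ds\leq CZj/\tau$ for $j\geq1$. The Cauchy--Schwarz inequality on each dyadic interval gives
\[
\int_0^\tau\sqrt I\,ds\leq\sum_{j\geq1}(CZj2^{-j})^{1/2}\leq C\sqrt Z .
\]
By symmetry, the same holds for $I^*=\int(f/f^*)|\nabla f^*|^2dm$.

Let $\chi=\sqrt{ff^*}$. Then $\|\f\chi\|_H^2=Z$, and (\ref{ground}) gives $\|\f\chi\|_V^2\leq C(Z+I+I^*)$. By (\ref{trace}),
\[
\int_0^\tau\|\f\chi\|_Q^2\,ds\leq C\sqrt Z\int_0^\tau\big(\sqrt Z+\sqrt I+\sqrt{I^*}\big)ds\leq CZ .
\]
After division by $e^{\lambda\tau}$, this is (\ref{weak}).
\end{proof}

\begin{cor}\label{green}
We have $A^{-2}\leq CA^{-1}$ and $A^{-1}BA^{-1}\leq CA^{-1}$.
\end{cor}

\begin{proof}
Both kernels are at most $C\int_0^\infty(1+\tau)k_\tau\,d\tau$, the second one by Lemma \ref{contact}. By Lemma \ref{kernel}, $\int_1^\infty(1+\tau)h_\tau\,d\tau\leq C$ and $\int_1^2h_\tau\,d\tau\geq c$.
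\end{proof}

\section{Comparison of the Optimal Controls for Large $\mathbf M$}

In this section we write (CP) as a positivity property of an integral equation, and we prove it for large $M$.

The optimality condition is $(M+K)\overline q=D^*(u_0-z_d)$, where $K=D^*D$ and $(D^*f)(t)$ is the trace on $\Gamma_2$ of $\int_t^TE(s-t)f(s)\,ds$. The operator $K$ has the symmetric nonnegative kernel
\begin{equation}\label{G}
G(t,\xi;r,\eta)=\int_{\max(t,r)}^Tk_{2s-t-r}(\xi,\eta)\,ds=\frac12\int_{|t-r|}^{2T-t-r}k_\tau(\xi,\eta)\,d\tau .
\end{equation}
We use this formula for all points of $\Omega^*$. An initial temperature $w$ contributes $Y_1w$ to $D^*u_0$, and a time-independent source $w$ contributes $Y_2w$. The kernels of these two operators are
\[
Y_1(t,\xi,x)=G(t,\xi;0,x),\qquad Y_2(t,\xi,x)=\int_0^TG(t,\xi;r,x)\,dr .
\]

\begin{lem}\label{series}
\begin{enumerate}
\item[i)] (CP) holds if and only if $(M+K)^{-1}Y_iw\geq0$ for all $w\geq0$ in $H$ and $i=1,2$.
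\item[ii)] Let $y,Z\in\mathcal Q$ satisfy $|y|\leq Z$ and $KZ\leq RZ$, where $M\geq2R$. Then $q=(M+K)^{-1}y$ satisfies
\[
|q|\leq\frac2MZ,\qquad|Mq-y|\leq\frac{2R}{M}Z .
\]
In particular, $q\geq0$ if $y=Z$.
\end{enumerate}
\end{lem}

\begin{proof}
i) By linearity, we only have to reduce a datum $b\geq0$ to a source. The weak maximum principle gives $g_s=s^{-1}(I-E(s))u_b\geq0$. Moreover,
\[
\int_0^tE(r)g_s\,dr=\frac1s\int_0^sE(r)(I-E(t))u_b\,dr\longrightarrow(I-E(t))u_b
\]
in $\mathcal H$ as $s\to0$.

ii) The $j$-th term of $\sum_{j\geq0}(-K/M)^jy$ is at most $(R/M)^jZ$ in modulus. Thus the series converges in $\mathcal Q$, and its sum is $Mq$.
\end{proof}

We put $T_1=\min(T,1)$ and $\theta(t)=\min(T-t,1)$.

\begin{lem}\label{iter}
Let $x,\xi\in\Omega^*$ and $0<t<T$.
\begin{enumerate}
\item[i)] $D\f\leq C\f$, and $\int_0^T\!\int_{\Gamma_2}G(t,x;r,\eta)\f(\eta)\,d\gamma\,dr\leq C\theta(t)\f(x)$.
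\item[ii)] $KY_i(t,\xi,x)\leq CY_i(t,\xi,x)+CT_1^{-N}\theta(t)\f(\xi)\f(x)$ for $i=1,2$.
\item[iii)] $Y_i(t,\xi,x)\geq e^{-C/T_1}\theta(t)\f(\xi)\f(x)$ if $i=2$, or if $i=1$ and $t<T_1$.
\end{enumerate}
\end{lem}

\begin{proof}
By Corollary \ref{green}, $D\f\leq A^{-1}B\f=\lambda A^{-1}BA^{-1}\f\leq C\f$. Since $\int_t^TE(s-t)\f\,ds\leq C\theta(t)\f$, we obtain i).

Let $i=1$. We have $Y_1(r)\leq E(r)A^{-1}$, so Lemma \ref{contact} gives
\begin{equation}\label{DY}
(DY_1)(s)\leq C(1+s)E(s)A^{-1}.
\end{equation}
Using $\min(\tau,T-t)\leq(1+\tau)\theta(t)$, we deduce
\[
KY_1(t)\leq C\int_t^T(1+s)\int_{2s-t}^\infty k_\tau\,d\tau\,ds\leq C\theta(t)\int_t^\infty(1+\tau)^2k_\tau\,d\tau .
\]
The part $\tau<T_1$ of the last expression is at most $CY_1(t)$. Lemma \ref{kernel} ii) bounds the rest, and ii) follows. For iii), restrict the integral defining $Y_1$ to $T_1<\tau<T_1+\theta(t)$, where $h_\tau\geq e^{-C/T_1}$.

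Let $i=2$. Then
\[
Y_2(t)=\int_t^T\!\int_0^sk_{s-t+r}\,dr\,ds=\int_0^{2T-t}\Big[\min(\tau,T-t)-\frac{(\tau-t)^+}{2}\Big]k_\tau\,d\tau .
\]
The bracket is nonnegative, and it is at least $\frac12\min(\tau,T-t)$ for $\tau\leq T/2$. Restriction to $T_1/4<\tau<T_1/2$ gives iii). Also $Y_2\leq A^{-2}$, so $DY_2\leq A^{-1}BA^{-2}\leq CA^{-1}$. Therefore
\[
KY_2(t)\leq C\int_0^\infty\min(\tau,T-t)\,k_\tau\,d\tau .
\]
The part $\tau<T_1/2$ is at most $CY_2(t)$, and Lemma \ref{kernel} ii) again bounds the rest.
\end{proof}

\begin{thm}\label{long}
There is a constant $C_*=C_*(\Omega,\Gamma_2,\alpha_0)$ such that (CP) holds for all $T>0$ and $\alpha\in[\alpha_0,\infty]$ whenever $M\geq\exp(C_*/\min(T,1))$.
\end{thm}

\begin{proof}
We enlarge $C_*$ finitely many times.

\textbf{Step 1.} Let $w\geq0$ with $(w,\f)_H=1$, and put
\[
y=Y_iw,\qquad q=(M+K)^{-1}y,\qquad Z=y+T_1^{-N}\theta\f .
\]
By Lemma \ref{iter} i) and ii), $KZ\leq CZ$. Lemma \ref{series} gives $|q|\leq2Z/M$ and $Mq\geq y-CZ/M$. At the times covered by Lemma \ref{iter} iii) we have $Z\leq e^{C/T_1}y$, and therefore $q\geq0$. This settles the case $i=2$, and the case $i=1$ with $T\leq1$.

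\textbf{Step 2.} Let $i=1$ and $T>1$. By Step 1, $q\geq0$ on $(0,1)$. The optimal state at time $1$ is $u(1)=E(1)w-(Dq)(1)$. We have $c\f\leq E(1)w\leq C\f$ by Lemma \ref{kernel}. By (\ref{DY}) and Lemma \ref{iter} i),
\[
|(Dq)(1)|\leq\frac2M(DZ)(1)\leq\frac CM\f .
\]
Hence, for large $C_*$,
\begin{equation}\label{cone}
c_1\f\leq u(1)\leq C_1\f ,
\end{equation}
with constants independent of $w$, $T$, $M$ and $\alpha$.

\textbf{Step 3.} The restriction of $q$ to $(1,T)$ is the optimal control for the initial temperature $u(1)\geq0$ and the horizon $T-1$. So we can repeat Step 2 until the remaining horizon $T'$ lies in $(0,1]$. The initial temperature $w'$ of this last problem satisfies (\ref{cone}) up to a positive factor, which we discard. Then $y'=\frac12\int_t^{2T'-t}E(\tau)w'\,d\tau$ lies between $c(T'-t)\f$ and $C(T'-t)\f$. Lemma \ref{iter} i), for the horizon $T'$, gives $Ky'\leq Cy'$. By Lemma \ref{series} ii), the control is also nonnegative on the last interval.
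\end{proof}

\section{Asymptotic Behaviour when $\mathbf{T\to0}$ and the Waiting Time}

We now find the best constant in the exponent for short horizons. Let $T\leq1/2$ and $0<\e<1/4$. We write $f_1\lesssim f_2$ when $f_1\leq C_\e e^{C\e/T}f_2$. This notation absorbs fixed powers of $T$. Put
\[
F_t(x,x')=\exp\Big(-\frac{d(x,x')^2}{4(2T-t)}\Big),\qquad 0\leq t\leq T .
\]
We have $F_t\leq F_0$. Moving the points by at most $\e$, or $t$ by at most $\e T$, changes $F_t$ by a factor between $e^{-C\e/T}$ and $e^{C\e/T}$.

\begin{lem}\label{short}
For points of $\Omega^*$ and $t,r\in[0,T)$, we have:
\begin{enumerate}
\item[i)] $G(t,x;r,x')\lesssim(T-t)F_t(x,x')\f(x)\f(x')$ if $d(x,x')\geq2\sqrt\e$.
\item[ii)] $G(t,x;r,x')\gtrsim(T-t)F_t(x,x')\f(x)\f(x')$ if $r\leq\e T$.
\item[iii)] If $d(x,\xi)\geq4\sqrt\e$, then, for $i=1,2$,
\[
KY_i(t,\xi,x)\lesssim(T-t)\f(\xi)\f(x)\max_{\eta\in\overline\Gamma_2}F_t(\xi,\eta)F_0(\eta,x).
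\]
\end{enumerate}
\end{lem}

\begin{proof}
i) The last integral in (\ref{G}) runs over an interval of length at most $2(T-t)$, on which $\tau\leq2T-t$. The upper bound of Lemma \ref{kernel} iii) is nondecreasing in time when $d^2/4\geq\e$, so we evaluate it at $2T-t$.

ii) The interval now has length at least $T-t$. On its final part of length $\e(T-t)$ we have $\tau\geq2T-t-2\e T\geq T/2$. Hence $1/\tau\leq1/(2T-t)+4\e/T$ there, and we apply the lower bound of Lemma \ref{kernel} iii).

iii) For every $z\in\Omega^*$,
\begin{equation}\label{weighted}
\int_0^T\!\int_{\Gamma_2}\frac{G(t,z;r,\eta)}{F_t(z,\eta)}\,\f(\eta)\,d\gamma\,dr\lesssim(T-t)\f(z).
\end{equation}
Where $d(z,\eta)\geq2\sqrt\e$, this follows from i). Elsewhere $1/F_t\leq e^{\e/T}$, and it follows from Lemma \ref{iter} i).

It suffices to bound $\int_0^T\!\int_{\Gamma_2}G(t,\xi;r,\eta)G(s,x;r,\eta)\,d\gamma\,dr$ for each $s\in[0,T)$. Where $d(x,\eta)\geq2\sqrt\e$, we apply i) to the second factor and (\ref{weighted}) to the first. Elsewhere $d(\xi,\eta)\geq2\sqrt\e$, and we exchange their roles. Since $F_s\leq F_0$, the claim follows.
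\end{proof}

\begin{thm}\label{sharp}
For each $\e_0\in(0,\kappa)$ there is $T_0\in(0,1/2]$ such that, for $T\leq T_0$ and $\alpha\in[\alpha_0,\infty]$:
\begin{enumerate}
\item[i)] If $M\geq e^{(\kappa+\e_0)/T}$, then (CP) holds.
\item[ii)] If $0<M\leq e^{(\kappa-\e_0)/T}$, then (CP) fails. More precisely, there is $v\in C_c^\infty(\Omega)$, $v\geq0$, whose optimal control for $g=b=z_d=0$ is negative on a set of positive measure.
\end{enumerate}
\end{thm}

\begin{proof}
i) By Lemma \ref{short} ii), $Y_i(t,\xi,x)\gtrsim(T-t)F_t(\xi,x)\f(\xi)\f(x)$. Let $\xi\in\Gamma_2\cap\Omega^*$. If $d(x,\xi)<4\sqrt\e$, then $F_t(\xi,x)\gtrsim1$, and Lemma \ref{iter} ii) gives $KY_i\lesssim Y_i$. Otherwise we use Lemma \ref{short} iii) and
\[
T\log\frac{F_t(\xi,\eta)F_0(\eta,x)}{F_t(\xi,x)}=\frac{d(x,\xi)^2-d(\xi,\eta)^2}{4(2-t/T)}-\frac{d(x,\eta)^2}{8}\leq\max(0,\Phi(x,\xi,\eta))\leq\kappa .
\]
In both cases $KY_i\leq C_\e e^{(\kappa+C\e)/T}Y_i$. We choose $\e$ with $C\e<\e_0/2$, take $T_0$ small, and apply Lemma \ref{series} with $y=Z=Y_iw$.

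ii) Suppose that the assertion is false. Then there is a sequence of triples $(T,M,\alpha)$ with
\[
T\to0,\qquad T\log M\to\mu\in[-\infty,\kappa),
\]
for which every nonnegative $v\in C_c^\infty(\Omega)$ has a nonnegative optimal control. We reach a contradiction in three steps.

\textbf{Step 1. A criterion.} Fix $x\in\Omega$, and let $\e+4\sqrt\e<\delta(x)$. Take a smooth $v\geq0$, supported within distance $\e$ of $x$, with $(v,\f)_H=1$. Its optimal control $q\geq0$ satisfies
\begin{equation}\label{eq}
Mq+Kq=y:=Y_1v,\qquad\text{and hence}\qquad Kq\leq y,\quad q\leq y/M .
\end{equation}
By Lemma \ref{short} i) and ii),
\begin{equation}\label{two}
(T-t)F_t(x,\xi)\f(\xi)\lesssim y(t,\xi)\lesssim(T-t)F_t(x,\xi)\f(\xi).
\end{equation}
For $\eta\in\overline\Gamma_2$, put $\langle f\rangle_\eta=\int_0^{\e T}\!\int_{\Gamma_\e(\eta)}f\f\,d\gamma\,dt$. By (\ref{two}) and Lemma \ref{kernel} i),
\begin{equation}\label{early}
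\langle y\rangle_\eta\gtrsim e^{-d(x,\eta)^2/8T}.
\end{equation}
Let $\xi\in\overline\Gamma_2$. We evaluate $Kq\leq y$ at almost any point of $((1-\e)T,T)\times\Gamma_\e(\xi)$. By Lemma \ref{short} ii) and (\ref{two}), after cancelling the factor $(T-t)\f$,
\begin{equation}\label{late}
e^{-d(\xi,\eta)^2/4T}\langle q\rangle_\eta\lesssim e^{-d(x,\xi)^2/4T}.
\end{equation}
Suppose now that, for some $\sigma>0$ independent of $\e$, we eventually have along the sequence
\begin{equation}\label{crit}
\langle Kq\rangle_\eta\lesssim e^{-\sigma/T}e^{-d(x,\eta)^2/8T}.
\end{equation}
For small $\e$, (\ref{eq}) and (\ref{early}) then give $M\langle q\rangle_\eta\geq\frac12\langle y\rangle_\eta$ eventually. By (\ref{early}) and (\ref{late}), $M\gtrsim e^{\Phi(x,\xi,\eta)/T}$. We let $T\to0$ and then $\e\to0$. Thus (\ref{crit}) implies that $\mu\geq\Phi(x,\xi,\eta)$ for all $\xi\in\overline\Gamma_2$.

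\textbf{Step 2. We have $\mu>0$.} Fix any $x\in\Omega$. Let $\eta$ be a point of $\overline\Gamma_2$ nearest to $x$, and put $\ell=d(x,\eta)>0$. Let $T/2<t<3T/4$ and $0<r<T$. The upper half of the last interval of integration in (\ref{G}) has length at least $(T-r)/4$, and $\tau\geq T/4$ on it. Therefore
\[
G(t,\xi;r,\zeta)\gtrsim(T-r)\f(\xi)\f(\zeta)\qquad\text{if }d(\xi,\zeta)<\e .
\]
By Lemma \ref{kernel} i), (\ref{eq}) and (\ref{two}), we obtain
\[
\int_0^T\!\!\int_{\Gamma_2}(T-r)\,q\f\,d\gamma\,dr\lesssim\int_{T/2}^{3T/4}\!\!\int_{\Gamma_2}\f\,Kq\,d\gamma\,dt\leq\int_{T/2}^{3T/4}\!\!\int_{\Gamma_2}\f\,y\,d\gamma\,dt\lesssim e^{-\ell^2/6T}.
\]
By the symmetry of $G$ and Lemma \ref{iter} i), $\langle Kq\rangle_\eta$ is at most $C$ times the first integral. So (\ref{crit}) holds with $\sigma=\ell^2/24$, and $\mu\geq\Phi(x,\eta,\eta)=\ell^2/8>0$.

\textbf{Step 3. The contradiction.} Choose $\mu'$ with $\mu<\mu'<\min(2\mu,\kappa)$. By continuity, there is $x\in\Omega$ for which the compact set
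\[
\Sigma=\{(\xi,\eta)\in\overline\Gamma_2\times\overline\Gamma_2:\Phi(x,\xi,\eta)\geq\mu'\}
\]
is nonempty. Take $(\xi,\eta)\in\Sigma$ with $d(x,\eta)$ minimal. Then
\begin{equation}\label{minimal}
d(x,\eta)^2-d(\eta,\zeta)^2-d(x,\zeta)^2<4\mu'\qquad\text{for all }\zeta\in\overline\Gamma_2 .
\end{equation}
Indeed, a point $\zeta$ violating (\ref{minimal}) would satisfy $(\eta,\zeta)\in\Sigma$ and $d(x,\zeta)<d(x,\eta)$.

By (\ref{eq}), $Kq\leq M^{-1}Ky$. Lemma \ref{short} iii) and (\ref{minimal}) give
\[
\langle Kq\rangle_\eta\lesssim\frac1M\max_{\zeta\in\overline\Gamma_2}F_0(\eta,\zeta)F_0(\zeta,x)\leq\frac{e^{\mu'/2T}}{M}\,e^{-d(x,\eta)^2/8T}.
\]
Hence (\ref{crit}) holds for any $\sigma\in(0,\mu-\mu'/2)$. Step 1 gives $\mu\geq\Phi(x,\xi,\eta)\geq\mu'$, which is a contradiction.
\end{proof}

\begin{cor}\label{main}
For each $\e\in(0,\kappa)$ there is $M_\e>1$, depending only on $\e$, $\Omega$, $\Gamma_2$ and $\alpha_0$, with the following property. If $M\geq M_\e$ and $\alpha\in[\alpha_0,\infty]$, then (CP) holds for every $T\geq(\kappa+\e)/\log M$ and fails for every $T\leq(\kappa-\e)/\log M$.
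\end{cor}

\begin{proof}
Take $T_0$ from Theorem \ref{sharp} with $\e_0=\e$, and put $\log M_\e=\max(C_*,\kappa)/T_0$. Theorem \ref{long} gives (CP) for $T\geq T_0$. Since $(\kappa-\e)/\log M<T_0$, Theorem \ref{sharp} covers all the other horizons in the statement.
\end{proof}

\begin{rem}
Let $z_d$ be a constant, $v\geq z_d$, $b\geq z_d$, and let $g\geq0$ be independent of time. The data $v=b=z_d$, $g=0$ have optimal control $0$. So (CP) implies $\overline q\geq0$, and adding the constraint $q\geq0$ does not change the solution. On the other hand, Theorem \ref{sharp} ii) shows that, for each fixed $M$, this constraint changes the solution for some such data on every sufficiently short horizon.
\end{rem}

\begin{exa}
Let $R=\max\{d(x,\xi):x\in\overline\Omega,\ \xi\in\overline\Gamma_2\}$. The triangle inequality gives $d(\xi,\eta)^2+\frac12d(x,\eta)^2\geq\frac13d(x,\xi)^2$. Together with the choice $\eta=\xi$, this shows that
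\[
R^2/8\leq\kappa\leq R^2/6 .
\]
Both bounds are attained.
\begin{itemize}
\item[a)] For a rod of length $\ell$ controlled at one end, $\kappa=\ell^2/8$.
\item[b)] For a triangle controlled on its longest side, of length $\ell$, we have $\kappa=\ell^2/6$. Take $x$ and $\xi$ at the ends of that side, and $\eta=(2\xi+x)/3$.
\item[c)] For the unit ball, $\kappa=1/2$ for every $\Gamma_2$. Indeed, let $p=(2\xi+x)/3$. Then $|p|^2\leq1-\frac29|x-\xi|^2$, so
\[
4\Phi=\tfrac23|x-\xi|^2-\tfrac32|\eta-p|^2\leq3(1-|p|^2)-\tfrac32(1-|p|)^2=2-\tfrac12(3|p|-1)^2 .
\]
\end{itemize}
\end{exa}

\section{Dependence on the Target and on Time-Dependent Sources}

One might expect that lowering the target, or adding any nonnegative source, also increases the optimal flux. We show that this is false for all values of the parameters. Hence the restrictions in (CP) are necessary.

\begin{thm}\label{never}
Let $M>0$, $T>0$, $\alpha\in(0,\infty]$ and $v=b=0$. Let $z\in H$ be nonnegative and nonzero, with compact support in $\Omega$. The optimal control is negative on a set of positive measure in each of these cases:
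\begin{enumerate}
\item[i)] $g=0$ and $z_d(t)=-z$ for all $t$.
\item[ii)] $z_d=0$ and $g(t)=\mathbf 1_{(T-s,T)}(t)\,z$, with $s>0$ sufficiently small.
\end{enumerate}
\end{thm}

\begin{proof}
In this proof the constants may depend on all the data. Let $y\in\mathcal Q$, $y\neq0$, satisfy
\begin{equation}\label{flat}
y(t)\leq Ce^{-c/(T-t)}\f\qquad\text{for }t\text{ near }T .
\end{equation}
We claim that $q=(M+K)^{-1}y$ cannot be nonnegative. If it were, then $\int_0^{T'}\!\int_{\Gamma_2}q\f\,d\gamma\,dr>0$ for some $T'<T$. For $r<T'$ and $t>(T+T')/2$, formula (\ref{G}) and Lemma \ref{kernel} give $G(t,\xi;r,\eta)\geq c(T-t)\f(\xi)\f(\eta)$. Thus $y\geq Kq\geq c(T-t)\f$ near $T$, which contradicts (\ref{flat}).

By Lemma \ref{kernel} iii), $0<E(\tau)z\leq Ce^{-c/\tau}\f$ a.e.\ on $\Gamma_2$ for $\tau\leq1$. In case i) the right-hand side of the optimality condition is $y(t)=\int_0^{T-t}E(\tau)z\,d\tau$, and the claim applies.

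In case ii), let $u_0^s$ be the uncontrolled state. For $p\in\mathcal Q$ we have $Dp\in C([0,T];H)$. Therefore, as $s\to0$,
\[
\frac2{s^2}(u_0^s,Dp)_{\mathcal H}\longrightarrow(z,(Dp)(T))_H=\int_0^T(E(T-t)z,p(t))_Q\,dt .
\]
So the optimal controls, multiplied by $2/s^2$, converge weakly to $(M+K)^{-1}y$ with $y(t)=E(T-t)z$. If they were nonnegative along a sequence $s\to0$, the limit would be nonnegative too. This contradicts the claim.
\end{proof}

\section{Comparison for the Elliptic Systems $\mathbf P$ and $\mathbf{P_\alpha}$}

In the stationary problems the target causes no obstruction, and there is an exact threshold. Now $g,z_d\in H$ and $q\in Q$. The state is $u_q=A^{-1}g+u_b-D_0q$, where $D_0=A^{-1}B$, and the cost is $\frac12\|u_q-z_d\|_H^2+\frac M2\|q\|_Q^2$. We say that comparison holds if the optimal control is nondecreasing in $g$ and $b$ and nonincreasing in $z_d$.

\begin{thm}\label{elliptic}
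For each $\alpha\in[\alpha_0,\infty]$ there is $M_*(\alpha)\geq0$ such that comparison holds for $M>0$ if and only if $M\geq M_*(\alpha)$. Moreover, $M_*(\alpha)\leq C(\Omega,\Gamma_2,\alpha_0)$. If $n\geq2$ and $\Gamma$ is of class $C^\infty$ near some point of $\Gamma_2$, then $M_*(\alpha)>0$.
\end{thm}

\begin{proof}
Put $\nu=1/M$, $K_0=D_0^*D_0$ and $W_\nu=(I+\nu K_0)^{-1}D_0^*$. The optimal control is $\nu W_\nu(A^{-1}g+u_b-z_d)$. So comparison holds if and only if $W_\nu$ preserves positivity. By Corollary \ref{green}, $A^{-2}BA^{-1}\leq CA^{-1}$, which gives $K_0D_0^*\leq CD_0^*$. The series used in Lemma \ref{series} ii) then proves comparison for $M\geq2C$.

Suppose that $W_\nu$ preserves positivity. Then so does $R_\nu=W_\nu D_0=K_0(I+\nu K_0)^{-1}$, and $\|R_\nu\|\leq1/\nu$. For $0<\nu'<\nu$ we have $I+\nu'K_0=(I+\nu K_0)(I-(\nu-\nu')R_\nu)$. Hence
\[
W_{\nu'}=\sum_{j\geq0}(\nu-\nu')^jR_\nu^jW_\nu
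\]
preserves positivity. The admissible values of $M$ thus form a half-line, which is closed in $(0,\infty)$ by continuity.

For the last assertion, suppose that $M_*(\alpha)=0$. The traces of $V_0$ are dense in $Q$, so $K_0$ is injective. The resolvents $(K_0^{-1}+\nu)^{-1}=R_\nu$ preserve positivity for all $\nu>0$. By the first Beurling--Deny criterion \cite[Chapter 2]{Ou}, the form domain of $K_0^{-1}$ is stable under $f\mapsto|f|$. This domain is $\operatorname{ran}K_0^{1/2}=\operatorname{ran}D_0^*$, the space of traces on $\Gamma_2$ of the domain of $A$.

On a smooth piece of $\Gamma_2$ these traces belong to $H^{3/2}_{\rm loc}$, by local regularity for the Neumann problem. They include every smooth $f$ with small support in that piece, since such an $f$ has a smooth local extension with zero normal derivative. If $f$ vanishes at a point where its tangential gradient does not, then $|f|\notin H^{3/2}_{\rm loc}$. This is a contradiction.
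\end{proof}

\begin{rem}
The half-line argument does not apply to the parabolic problems, because $(M+K)^{-1}D^*$ never preserves positivity, by Theorem \ref{never}. We do not know whether (CP) can switch more than once inside the window $|T\log M-\kappa|<\e$ left by Corollary \ref{main}.
\end{rem}

\end{document}
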